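# A PIVOT PROOF OF THE REPETITION THEOREM

Claude

*Autonomous unpublished manuscript*

Suppose that a rule for continuing finite binary strings must respect the Boolean connectives. What predictions are left open to it?

In [6], Koppel answers this question for the hierarchical inference methods of Blum and Blum [3]. His main result, the Repetition Theorem, says that each predicted bit must be a copy of an observed bit, taken from the same position in all observed strings of a given length. We prove the theorem in full by changing $0^n$ into $1^n$ one bit at a time and evaluating a single expression at a step where the prediction changes.

Algebraically, the theorem says that a Boolean homomorphism from $\{0,1\}^n$ to $\{0,1\}$ is a coordinate function. This fact is classical (see Stone [9]), and Herzberg [5] relates such homomorphisms to judgment aggregation. A new proof should therefore be compared with the proofs of this fact as well. We know of three kinds.

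a) Koppel extends consistency from two-place functions to the $n$-place function "exactly one". He deduces that some string with a single 1 is predicted to yield 1. He then compares an arbitrary string with this one, using a join in one case and a complement in the other. The textbook proof by atoms is a shorter version that uses an $n$-fold join.

b) The ultrafilter proof (see Leinster [7, Section 1] for the background) considers all strings predicted to yield 1. It shows that this family has a least member, and then that this member singles out a coordinate.

c) Lucyshyn-Wright and McLaren [8, equation (1.0.i)] test an $n$-place operation against operations with $2^n$ places. Testing against the indicator of the set of coordinate functions gives the fact at once. To use this here, one must first build that indicator from two-place connectives and extend consistency to it.

Each of these passes through a many-place Boolean function or a least string predicted to yield 1. Our proof needs neither, and it uses no complements. It finds the coordinate knowing only the predictions for the two constant strings, and finishes with one meet and one join. This is the sense in which it is simpler. The best textbook arguments are themselves short, so the saving over them is one intermediate step.

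Both ingredients are borrowed. Changing one coordinate at a time is the pivotal voter device used for Arrow's theorem by Barberà [1] and Geanakoplos [4]. The expression we evaluate is the usual retraction of a distributive lattice onto an interval, and the link between maximal chains and two-valued homomorphisms is classical in lattice theory (see Birkhoff [2]).

We also derive the other principal results of [6], assuming none of its lemmas. These are the two straight rules, the existence of a consistent optimal method for each finite world, and the existence of worlds unpredictable for all consistent methods. In [6], optimality rests on two classification theorems stated without proof. Here it follows from one count. Finally, we show that the Density Theorem of [6] needs a correction, and prove the corrected form.

## II. *Methods and Levels*

All strings are binary and nonempty. We write $l(S)$ for the length of $S$ and $S|i$ for its first $i$ bits.

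**Definition.** An *inference method* $E$ assigns to each finite string $S$ an infinite string $E(S)$ beginning with $S$. It must be *tenacious*: if $X=E(X|n)$, then $X=E(X|m)$ for all $m\ge n$.

In [6], $E$ also sends every infinite string to itself. This plays no part below.

The *level* of a string $X=E(S)$ is the least $n$ with $X=E(X|n)$. The strings of level at most $n$ form the *inference $n$-set*. By tenacity, they are exactly the strings $E(S)$ with $l(S)=n$.

We write $(S)_j$ for the $j$th bit of $E(S)$. This is an observation when $j\le l(S)$ and a prediction otherwise.

## III. *Consistency and Repetition*

Boolean functions act on strings bit by bit. The symbols $\cap$ and $\cup$ denote meet and join.

**Definition.** An inference $n$-set is *consistent* if
$$E(B(S,T))=B(E(S),E(T))$$
for all strings $S,T$ of length $n$ and all $B:\{0,1\}^2\to\{0,1\}$. A method is *consistent* if each of its $n$-sets is.

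**Repetition Theorem.** *An inference $n$-set is consistent exactly when every position $j$ has a position $i\le n$ such that $(S)_j=(S)_i$ for all $S$ of length $n$.*

*Proof.* Assume consistency, fix $j$, and put $T_i=1^i0^{n-i}$ for $0\le i\le n$. Taking $B$ constant gives $(T_0)_j=0$ and $(T_n)_j=1$. So there is an $i$ with $(T_{i-1})_j=0$ and $(T_i)_j=1$.

For any $S$ of length $n$, the string $T_{i-1}\cup(S\cap T_i)$ is $T_{i-1}$ when $(S)_i=0$ and $T_i$ when $(S)_i=1$ (Figure 1). Therefore
$$(S)_i=\bigl(T_{i-1}\cup(S\cap T_i)\bigr)_j=0\cup\bigl((S)_j\cap1\bigr)=(S)_j,$$
where the middle equality is consistency.

Conversely, if position $j$ repeats position $i\le n$, then
$$(B(S,T))_j=(B(S,T))_i=B((S)_i,(T)_i)=B((S)_j,(T)_j).$$
QED

Figure 1

| string | bits before $i$ | bit $i$ | bits after $i$ |
|---|:-:|:-:|:-:|
| $T_{i-1}$ | $1\cdots1$ | $0$ | $0\cdots0$ |
| $T_i$ | $1\cdots1$ | $1$ | $0\cdots0$ |
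| $T_{i-1}\cup(S\cap T_i)$ | $1\cdots1$ | $(S)_i$ | $0\cdots0$ |

This completes the proof of the main theorem. The rest of the paper draws its consequences.

Call a function $q$ on the positive integers a *pointer* if $q(n)\in\{1,\dots,n\}$ for all $n$. Let $E_q(S)$ be the infinite string $X=X_1X_2\cdots$ that begins with $S$ and satisfies
$$X_{n+1}=X_{q(n)}\qquad\text{for all } n\ge l(S). \tag{1}$$

**Correspondence Theorem.** *The map $q\mapsto E_q$ is a bijection from pointers to consistent inference methods.*

*Proof.* A string that obeys (1) from some point on obeys it from any later point, so $E_q$ is tenacious. Applying a Boolean function to two strings that obey (1) gives a third, so $E_q$ is consistent.

Now let $E$ be consistent. The Repetition Theorem gives $q(n)\le n$ with $(S)_{n+1}=(S)_{q(n)}$ for all $S$ of length $n$. This index is unique, since different coordinates are different functions of $S$. If $X=E(S)$ and $n\ge l(S)$, then $X=E(X|n)$ by tenacity, and hence $X_{n+1}=X_{q(n)}$. Thus $E=E_q$ for exactly one $q$. QED

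**Definition.** A *consistent projection* on strings of length $n$ is a function $S\mapsto(S)_p$ arising from some consistent $n$-set and some position $p$. The *desirability* of predicting 1 from $S$ is the proportion of these functions that take the value 1 at $S$.

**Straight Rule Theorems.** *Let $R$ be the set of strings of length $n$ with exactly $m$ ones.*

*i) For each $S\in R$, the desirability of predicting 1 is $m/n$.*

*ii) For each consistent method and each $p$, the proportion of $S\in R$ with $(S)_p=1$ is $m/n$.*

*Proof.* Every consistent projection is one of the $n$ coordinate functions. Coordinate $i$ does occur, at every $p>n$: take a pointer with $q(t)=i$ for all $t\ge n$. Exactly $m$ coordinates of $S$ equal 1, which gives (i). By symmetry, each coordinate equals 1 on the same proportion of $R$. These $n$ proportions sum to $m$, which gives (ii). QED

## IV. *Worlds and Predictability*

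Take $k\ge1$ logically independent predicates. They generate $K=2^k$ elementary predicates, which we number $1,\dots,K$. Every Boolean combination of the generators is a disjunction of elementary predicates, so we identify a *predicate* with a subset $P$ of $\{1,\dots,K\}$.

A *world* $W$ of finite length $l$ is given by the list $h(1),\dots,h(l)$ of the elementary predicates holding at its successive moments. The string $S_P$ has a 1 at moment $j\le l$ exactly when $h(j)\in P$. We call the strings $S_P$ the *strings of $W$*. Thus a string of length $l$ is a string of $W$ exactly when its $j$th bit depends only on $h(j)$. Let $c(i)$ be the number of distinct values among $h(1),\dots,h(i)$.

**Definition.** For $1\le i\le l$, let $a_i(W,E)$ be the number of predicates $P$ such that $E(S_P|i)$ begins with $S_P$.

These numbers are the entries of the predictability vector of [6]. As there, predicates with equal strings are counted separately, so $a_l=2^K$. We do not classify the possible vectors, since two bounds suffice.

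**Counting Lemma.** *Let $W$ have length $l$ and let $1\le i\le l$.*

*i) For every method $E$, we have $a_i(W,E)\le 2^{K-c(l)+c(i)}$. Equality holds if, for every $P$, the first $l$ bits of $E(S_P|i)$ form a string of $W$.*

*ii) For every consistent method $E$, we have $a_i(W,E)\ge 2^{\max(1,\,K-l+i)}$.*

*Proof.* i) The prefixes $S_P|i$ take $2^{c(i)}$ values. Among the predicates with a given prefix $U$, those counted by $a_i$ are the ones with $S_P=E(U)|l$. If $E(U)|l$ is not a string of $W$, there are none. Otherwise there are $2^{K-c(l)}$, since $S_P$ determines $P$ except on the elementary predicates that never hold.

ii) Write $E=E_q$. Then $P$ is counted exactly when $(S_P)_{n+1}=(S_P)_{q(n)}$ for $i\le n<l$. These are $l-i$ homogeneous linear equations modulo 2 in the $K$ membership bits of $P$, so they have at least $2^{K-l+i}$ solutions. The empty predicate and the full predicate are always two of the solutions. QED

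## V. *Best Methods and Worst Worlds*

**Definition.** A method $E$ is *optimal* for $W$ if $a_i(W,E)\ge a_i(W,E')$ for all $i\le l$ and all methods $E'$, consistent or not.

**Optimality Theorem.** *Every world of finite length has an optimal method that is consistent.*

*Proof.* If $n<l$ and $h(n+1)$ occurs among $h(1),\dots,h(n)$, let $q(n)$ be the first moment at which it occurs. In all other cases let $q(n)=1$.

Let $X=E_q(S_P|i)$. For each $j\le l$, the bit $X_j$ equals the bit of $X$ at the first occurrence of $h(j)$. For $j\le i$ this holds because $X$ agrees with $S_P$ up to moment $i$. For $j>i$, either $j$ is itself that first occurrence or (1) gives the equality.

So $X|l$ is a string of $W$. By part (i) of the Counting Lemma, the consistent method $E_q$ attains, for every $i$, a bound that no method exceeds. QED

**Definition.** A world $W$ is *$E$-unpredictable* if $a_i(W,E)\le a_i(W',E)$ for all $i\le l$ and all worlds $W'$ with the same $k$ and $l$.

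**Unpredictability Theorem.** *For any $k,l\ge1$, the world $W_0$ given by $h(j)=\max(1,K-l+j)$ is $E$-unpredictable for every consistent $E$.*

*Proof.* The sequence $h$ rises to $K$ by steps of 0 or 1, so $c(l)-c(i)=K-h(i)$ in $W_0$. For any $W'$, the two parts of the Counting Lemma give
$$a_i(W_0,E)\le 2^{h(i)}\le a_i(W',E).$$
QED

Let $D(P)$ be the proportion of ones in $S_P$, and let $w(P)=|P|/K$ be the weight of $P$, which [6] calls its Bernoulli distribution.

**Corrected Density Theorem.** *Let $l\ge K$ and put $\gamma=1-K/l$. If a world $W$ of length $l$ is $E$-unpredictable for some consistent $E$, then every predicate $P$ satisfies*
$$-\gamma\,w(P)\le D(P)-w(P)\le\gamma\,(1-w(P)).$$

*Proof.* Since $l\ge K$, we have $a_1(W,E)\le a_1(W_0,E)\le2$. The empty and full predicates already account for this count. An elementary predicate that never held would have the same string as the empty predicate, and would be a third.

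Hence every elementary predicate holds at least once, and so $|P|\le l\,D(P)\le l-(K-|P|)$. Divide by $l$ and subtract $w(P)$. QED

The bound printed in [6] is $|D(P)-w(P)|<c\,w(P)$. Its constant $c$ is not defined in the statement, but the proof uses $(1-c)l=2^k$, that is, $c=\gamma$. With this value the printed bound fails. For $k=2$ and $l=8$, the world $W_0$ is $1,1,1,1,1,2,3,4$. The predicate $P=\{1\}$ has $D(P)-w(P)=3/8$, whereas $\gamma\,w(P)=1/8$. This predicate attains our upper bound, and its complement attains our lower bound.

## VI. *Conclusions*

The observation that a consistent method repeats can be found by watching where its prediction changes along the strings $1^i0^{n-i}$. One meet and one join then show that the same observation governs every other string of that length. Only the constants, meet and join were used, so the proof also shows directly that a method respecting these respects all Boolean functions.

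It follows that a consistent method amounts to a pointer from each moment after the first to an earlier one. For a given finite world, an optimal method is obtained by pointing, whenever possible, to the first moment at which the same elementary predicate held. As in [6], this method depends on the world. How to choose a method before the world is known is a separate question, which these results do not settle.
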